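# Exponential Families or Exponential Dimension: Inner Product Spaces for Analytic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the conditional densities of a Bayesian network are log-linear in finitely many statistics, then its decisions can be written as inner products with one coordinate per statistic. We prove a converse. We consider networks on arbitrary directed acyclic graphs with continuous nodes, positive real-analytic conditional densities on connected domains, and a separate parameter for each node. If $m\ge4$ nodes are not exponential families given their parents, then every inner product space that represents all decisions exactly has dimension greater than $2^{m-2}$. Nothing is assumed about the feature map, and the bound is tight up to a factor of 4. For networks of bounded out-degree whose nodes are nonconstant and log-linear in boundedly many statistics, we show that the natural space is asymptotically optimal, even if the families are curved. Together these results give a dichotomy for the naïve Bayes classifier with $n\ge4$ nodes over a nonconstant analytic family. Either the family is exponential of some order $D$ and the smallest dimension is $(D+o(1))n$, or the smallest dimension exceeds $2^{n-2}$.

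**Keywords:** Bayesian network, exponential family, linear arrangement, Euclidean dimension, Pitman–Koopman–Darmois theorem

## 1 Introduction

A kernel classifier is a linear rule in a feature space, whereas a generative classifier compares two densities from a statistical model. Since Jaakkola and Haussler (1999), many kernels have been derived from such models. This raises the question of which models have a small feature space that expresses all their decisions.

Nakamura et al. (2005) made the question precise for Bayesian networks. They defined $\operatorname{Edim}(\mathcal N)$ as the smallest dimension in which the decisions of a network $\mathcal N$ become linear. For binary nodes with explicit probability tables, they showed that the space obtained by expanding the log-likelihood ratio is optimal within a factor of 2. For a modified logistic network they obtained an exponential lower bound by embedding parity functions. They asked what happens for continuous nodes and for other classes of densities, beginning with exponential families.

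Exponential families always have a natural feature space, spanned by their sufficient statistics (see Devroye et al., 1996). It is less clear that they are needed. A feature space must reproduce only the sign of the log-likelihood ratio, and this can be far simpler than the ratio itself. For example, two spherical Student densities of equal shape and scale are always compared by a hyperplane.

We show that in a Bayesian network with analytic densities and separately parameterized continuous nodes, small dimension does force exponential families. If $m\ge4$ nodes fail to be exponential families given their parents, then, whatever the graph,
$$\operatorname{Edim}(\mathcal N)>2^{m-2}.$$
Thus a network of polynomial dimension has only logarithmically many such nodes. Theorem 2 is more general and also detects nonlinear dependence on the parents. It implies that a network of dimension $d$ becomes an exponential family once the values of at most $3+\log_2d$ nodes and their parents are fixed.

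Our second result, Theorem 3, concerns networks that are exponential families. If the nodes are nonconstant and both the out-degree and the number of statistics per node are bounded, then the natural space is optimal up to a factor of $1+o(1)$. This includes curved families, which may have one parameter and many statistics. The VC dimension does not yield either result.

The theorem of Darmois (1935), Koopman (1936), and Pitman (1936) singles out exponential families by their regular sufficient statistics of bounded dimension. Our results are a counterpart for classification. They ask only that decisions be preserved, they allow arbitrary features, and they say how much leaving the exponential families costs. Unlike the classical theorem, they give each variable its own parameter.

Later work on the dimension and expressiveness of Bayesian networks has concentrated on finite domains (Yang and Wu, 2009; Varando et al., 2015). There, every model lies in a finite-dimensional exponential family. Exponential lower bounds for particular concept classes have come mainly from the method of Forster (2002). A recent example is the bound of Bun and Juvekar (2026) for intersections of two halfspaces. We know of no earlier bound that applies to every analytic model outside the exponential families.

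The proof has a preparatory part and a counting part. The first replaces an arbitrary arrangement by an analytic equation for the decision boundary, and it draws on known ideas. Bun and Juvekar (2026) smooth an arrangement by averaging. Raising regularity in stages is standard for functional equations (Járai, 2005). Differentiating along incidence hypersurfaces is the Segre variety method of CR geometry (Baouendi et al., 1999), which Zaitsev (2008) and Kossovskiy and Xiao (2018) use to obstruct embeddings into hyperquadrics. The counting part is the core of this article. It shows that each non-exponential node doubles either the rank of the equation or its order of vanishing. Ranks of multiples of a fixed polynomial have been studied in the Hermitian setting by D'Angelo and Lebl (2012).

Section 2 gives the definitions, and Section 3 the upper bounds. Section 4 passes from arrangements to equations. The two lower bounds are proved in Sections 5 and 6. Section 7 lists open problems.

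## 2 Preliminaries

### 2.1 Linear Arrangements and Rank

Let $\operatorname{sign}(r)=1$ for $r\ge0$ and $\operatorname{sign}(r)=-1$ otherwise. A *$d$-dimensional linear arrangement* for a class $\mathcal C$ of $\pm1$-valued functions consists of vectors $u_c,v_x\in\mathbb R^d$ such that $c(x)=\operatorname{sign}(u_c^\top v_x)$ for all $c\in\mathcal C$ and all instances $x$. The least such $d\ge1$, which may be infinite, is $\operatorname{Edim}(\mathcal C)$. The vectors need not depend measurably on $c$ or $x$.

The *rank* of a real function $G(p;q)$ is the dimension of the span of its *rows* $G(p;\cdot)$. It is also the supremum of the sizes of the nonzero minors $\det(G(p_i;q_j))$. Hence rank does not increase under restriction or pointwise limits. An analytic function on a product of connected open sets has the same rank on every nonempty open subproduct. "Analytic" always means real-analytic.

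### 2.2 Analytic Bayesian Networks

**Definition 1.** An *analytic Bayesian network* $\mathcal N$ has nodes $1,\dots,n$. Node $i$ has

1. a set of parents $P_i\subseteq\{1,\dots,i-1\}$,
2. a variable $x_i\in X_i$ and a parameter $\theta_i\in\Theta_i$, where $X_i$ and $\Theta_i$ are nonempty connected open subsets of Euclidean spaces,
3. an analytic function $\ell_i(\theta_i,x_i,x_{P_i})$ such that $e^{\ell_i}$ is a probability density in $x_i$.

The densities of $\mathcal N$ are the products $\prod_i e^{\ell_i}$ with $(\theta_1,\dots,\theta_n)\in\prod_i\Theta_i$. Its concepts are the functions $\operatorname{sign}(\log(P/Q))$, where $P$ and $Q$ are densities of $\mathcal N$. The dimension of this class is $\operatorname{Edim}(\mathcal N)$.

We put $\bar P_i=P_i\cup\{i\}$ and write $\ell_i(\theta_i,x)$ for short. Let
$$E_i=\operatorname{span}\{\ell_i(\theta',\cdot)-\ell_i(\theta,\cdot):\theta,\theta'\in\Theta_i\}.$$
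The *natural dimension* of $\mathcal N$ is $\nu(\mathcal N)=\dim(E_1+\dots+E_n)$. Node $i$ is *nonconstant* if $E_i\ne0$. In that case some function in $E_i$ depends on $x_i$, because the densities are normalized.

The *scores* of node $i$ are the partial derivatives of $\ell_i$ with respect to the coordinates of $\theta_i$. Differentiation and integration along paths show that a finite-dimensional function space contains $E_i$ if and only if it contains all scores at all parameter values. This remains true when some variables are fixed.

**Definition 2.** Node $i$ is *exponential given* a set $S$ of nodes if, for every value of $x_S$, the functions of the remaining variables obtained from $E_i$ form a finite-dimensional space.

For $S=P_i$, this says that for each value of the parents there is a representation
$$\ell_i=\sum_{j=1}^D\eta_j(\theta_i)T_j(x_i)+A(\theta_i)+B(x_i).$$
The least possible $D$ is the *order* of this exponential family. The map $\eta$ is arbitrary, so curved families are included.

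If node $i$ is not exponential given $S$, then for some value of $x_S$ one of its scores has infinite rank as a function of $\theta_i$ and the remaining variables. That score then has infinite rank for almost every value of $x_S$, since for each size it has a minor that is a nonzero analytic function of $x_S$.

**Definition 3.** A *chain* of length $m$ is a sequence of nodes $i_1,\dots,i_m$ such that, for each $k$, node $i_k$ is not exponential given $\bar P_{i_1}\cup\dots\cup\bar P_{i_{k-1}}$.

The nodes that are not exponential given their parents form a chain when listed in increasing order. Indeed, the union in Definition 3 then meets $\bar P_{i_k}$ only in parents of $i_k$.

**Example 1.** The Cauchy, Student, and logistic location families are not exponential. Neither is the mixture $\frac12N(\theta,1)+\frac12N(-\theta,1)$. In each case the score has complex poles that move with $\theta$, so its rank is infinite.

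In the autoregression $x_i\sim N(\tanh(\theta_ix_{i-1}),1)$, $i\ge2$, each of these nodes is Gaussian given its parent. Nevertheless $n,n-1,\dots,2$ is a chain, because the score of node $i$ has moving poles in $x_{i-1}$.

### 2.3 Tools from Analysis and Algebra

Let $H^j$ be the space of functions with $j$ weak derivatives in $L^2$.

**Fact 1** (Hörmander, 1973). Let $f(a,z)$ be real and smooth, and let $b(a,z)$ be smooth with compact support. If the mixed Hessian $\partial_a\partial_zf$ has rank at least 2 on the support of $b$, then the operator $g\mapsto\int e^{i\tau f(a,z)}b(a,z)g(z)\,dz$ has $L^2$ operator norm $O((1+|\tau|)^{-1})$.

The usual statement assumes a nonsingular Hessian. This version follows by using a partition of unity and fixing all but two coordinates on each side.

**Fact 2** (see Taylor, 2011, Chapter 13). If $g$ is continuous and in $H^j_{\rm loc}$, and $\Psi$ is smooth near the range of $g$, then $\Psi\circ g\in H^j_{\rm loc}$. For each $k$ we have $H^j_{\rm loc}\subseteq C^k$ when $j$ is large enough. A function in $H^1_{\rm loc}$ can be changed on a null set so that it is continuous on almost every line parallel to a given axis.

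**Fact 3** (Atiyah and Macdonald, 1969, Corollary 5.22; Eisenbud, 1995, Corollary 13.13). Let $B$ be an integral domain that is finitely generated over a field, and let $\bar B$ be its integral closure in its field of fractions. Then $\bar B$ is the intersection of the valuation rings of that field that contain $B$. Moreover, $\bar B$ is a finite $B$-module, so $\beta\bar B\subseteq B$ for some nonzero $\beta\in B$.

The last fact is a consequence of Cramer's rule.

**Fact 4.** Let a family of linear functionals on a finite-dimensional space depend analytically on a point of a connected manifold. Their common kernel has its minimal dimension on a dense open set, and it has an analytic basis near each point of minimal dimension. If the minimal dimension is positive, the kernel contains a globally defined analytic vector function that is not identically zero.

## 3 Upper Bounds on the Dimension

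Every log-likelihood ratio lies in $E_1+\dots+E_n$. Using a basis of this space as features gives the familiar upper bound.

**Theorem 1.** *Every analytic Bayesian network satisfies $\operatorname{Edim}(\mathcal N)\le\max\{1,\nu(\mathcal N)\}$.*

In the next two examples $\nu(\mathcal N)$ is infinite and $\operatorname{Edim}(\mathcal N)$ is finite. The first will show that our exponential bound is tight.

**Example 2.** Take $n$ nodes without parents and with densities $(1+\theta_ix_i)/2$, where $\theta_i,x_i\in(-1,1)$. The score $x_i/(1+\theta_ix_i)$ has infinite rank, so the nodes form a chain of length $n$. Since $P-Q$ is multilinear in $x$, we have $\operatorname{Edim}(\mathcal N)\le2^n$.

The second example explains why we count the nodes of a chain, and not all nodes with $\dim E_i=\infty$.

**Example 3.** Let $x_1$ be uniform on $(0,1)$. For $i\ge2$, let $x_i\sim N(1/(1+\theta_ix_1),1)$ with $\theta_i>0$. Then $\dim E_i=\infty$ for all $i\ge2$. Multiply $\log(P/Q)$ by the positive function $\prod_{i\ge2}(1+\theta_ix_1)^2(1+\theta_i'x_1)^2$. The result has degree less than $4n$ in $x_1$ and is affine in $(x_2,\dots,x_n)$. Thus $\operatorname{Edim}(\mathcal N)\le4n^2$.

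## 4 From Linear Arrangements to Analytic Equations

Let $f(a,z)$ be analytic on a product $A\times Y$ of connected open sets. Write $p=(s,a)\in\mathbb R\times A$ and $q=(t,z)\in\mathbb R\times Y$, and put
$$F(p,q)=f(a,z)-s-t,\qquad\mathcal Z=\{F=0\}.$$
We call $p$ and $q$ *incident* if $(p,q)\in\mathcal Z$. A point is incident with a set if it is incident with some member of that set. A *box* is a product $\mathcal P\times\mathcal Q$ of open sets that meets $\mathcal Z$.

We call $f$ *$d$-representable* if its mixed Hessian has rank at least 2 somewhere and, on some box, $\operatorname{sign}F(p,q)=\operatorname{sign}(u_p^\top v_q)$ with $u_p,v_q\in\mathbb R^d$.

An *equation of rank at most $d$* at a point of $\mathcal Z$ is a nonzero function $\sum_{i=1}^d\phi_i(p)\psi_i(q)$, with analytic $\phi_i$ and $\psi_i$, that is defined on a connected box around the point and vanishes on $\mathcal Z$.

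### 4.1 Two Nodes Supply the Offsets

Given nodes $i_0,\dots,i_{m+1}$, let $z_k$ collect the variables of $\bar P_{i_k}$ that do not belong to $\bar P_{i_j}$ for any $j<k$. Call the sequence *triangular* if, for each $k$, some function in $E_{i_k}$ depends on $z_k$. Every chain is triangular. If all nodes are nonconstant, then $1,\dots,n$ is triangular as well. For $a_k=(\theta_k,\theta_k')\in\Theta_{i_k}^2$, put
$$f_k(a_k,z_0,\dots,z_k)=\ell_{i_k}(\theta_k',x)-\ell_{i_k}(\theta_k,x).$$

**Lemma 1.** *Let the sequence be triangular, let $m\ge2$, and let $\operatorname{Edim}(\mathcal N)\le d$. For almost every fixed $z_0$, each $f_k$ with $k\ge1$ still depends on $z_k$, and*
$$f(a,z)=f_1+\dots+f_m,\qquad a=(a_1,\dots,a_m),\quad z=(z_1,\dots,z_m),\tag{1}$$
*is $d$-representable.*

*Proof.* By analyticity, for almost every $z_0$ the dependence on $z_k$ persists and $f_0(\cdot,z_0)\not\equiv0$. Fix such a $z_0$.

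The range of $f_0(\cdot,z_0)$ is connected and symmetric about zero, so it contains an interval $(-\varepsilon,\varepsilon)$. For $|s|<\varepsilon$, choose $a_0(s)$ with $f_0=-s$.

The function $f_{m+1}$ vanishes when its two parameters agree, and its gradient in $z_{m+1}$ is nonzero on a dense set. Hence there is a point where this gradient is nonzero and $f_{m+1}=-t_0$ with $|t_0|<\varepsilon$. Fix $a_{m+1}$ at its value there. Near this point, the implicit function theorem gives $z_{m+1}(t,z)$ with $f_{m+1}=-t$.

Give each remaining node the same parameter in $P$ and $Q$, and fix the remaining variables. Then $\log(P/Q)=f(a,z)-s-t$ on a product of open sets. This product meets $\mathcal Z$, as we see by taking $s=-t_0$ and $\theta_k'=\theta_k$ for $1\le k\le m$.

Finally, $\partial_{a_k}\partial_{z_j}f=0$ for $j>k$. The block $\partial_{a_k}\partial_{z_k}f$ is not identically zero, for otherwise $\partial_{z_k}f_k$ would be independent of $a_k$ and hence zero. So the mixed Hessian has rank at least $m$ on a dense open set. ∎

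### 4.2 An Equation at One Point

**Lemma 2.** *If $f$ is $d$-representable, then some point of $\mathcal Z$ has an equation of rank at most $d$.*

*Proof.* The mixed Hessian has rank at least 2 on a dense open set. Shrink the box $\mathcal P\times\mathcal Q$ so that this holds throughout, and scale the vectors so that $\|v_q\|\le1$.

For a ball $\mathcal Q'$ whose closure lies in $\mathcal Q$, choose a smooth $\chi\ge0$ that is positive exactly on $\mathcal Q'$. For a bounded Borel matrix function $\Gamma$ on $\mathcal Q$, define its *average over $\mathcal Q'$* by
$$(R\Gamma)(s,a)=\int(\chi\Gamma)(f(a,z)-s,z)\,dz.$$
Define $R^*$ in the same way with $p$ and $q$ exchanged. Both operators preserve continuity. They also gain a derivative:
$$\Gamma\in H^j_{\rm loc}\ \Longrightarrow\ R\Gamma\in H^{j+1}_{\rm loc}.\tag{2}$$
To see this, let $\hat g$ be the Fourier transform of $\chi\Gamma$ in $t$. The Fourier transform of $R\Gamma$ in $s$ is $\int e^{-i\tau f(a,z)}\hat g(-\tau,z)\,dz$. Each derivative in $s$ or $a$ changes the amplitude and contributes at most one factor $\tau$. Fact 1 and Plancherel's theorem give (2).

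For a $d\times d$ matrix $\Gamma$, let $\sigma_j(\Gamma)$ be the $j$th elementary symmetric function of its eigenvalues, and put
$$\Phi_r(\Gamma)=\sum_{j=0}^r(-1)^j\sigma_{r-j}(\Gamma)\,\Gamma^j.$$
This is a polynomial in the entries of $\Gamma$. Let $\Pi_L$ denote the orthogonal projection onto a subspace $L$. If $\Gamma$ is positive semidefinite of rank at most $r$, diagonalization gives
$$\Phi_r(\Gamma)=\sigma_r(\Gamma)\,\Pi_{\ker\Gamma}.\tag{3}$$

A *pair* on a box consists of continuous families of subspaces $M(p),L(q)\subseteq\mathbb R^d$, of constant dimensions, such that

- $M(p)\perp L(q)$ whenever $p$ and $q$ are incident, and
- $u_p\in M(p)$ for a dense set of $p$, and $v_q\in L(q)$ for a dense set of $q$.

A pair restricts to a pair on every smaller box. Every box contains an open product on which $F<0$, and hence $u_p^\top v_q<0$. Therefore
$$\Pi_{M(p)}\Pi_{L(q)}\ \text{does not vanish identically on any smaller box.}\tag{4}$$
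It suffices to find an analytic pair, since a suitable entry of this matrix product is then the required equation.

*Step 1: A pair exists.* Let $K(q)$ be the fiber over $q$ of the closure of the graph of $v$. It is compact and contains $v_q$. The map $K$ is upper semicontinuous, and so it is Borel for the Hausdorff metric. By Lusin's theorem and the Lebesgue density theorem, almost every $q$ belongs to, and is a density point of, a set on which $K$ is continuous.

Let $q$ be such a point and let $p$ be incident with it. There are sequences $q_j\to q$ with $K(q_j)\to K(q)$ on both sides of the smooth hypersurface $F(p,\cdot)=0$. The functional $u_p^\top$ is nonnegative on $K(q_j)$ on one side and nonpositive on the other. Hence $u_p\perp K(q)$.

Let $\Gamma_0(q)$ be the projection onto $\operatorname{span}K(q)$ on a Borel set of such points that has full measure, and let $\Gamma_0(q)=0$ elsewhere. Choose a ball $\mathcal Q_1$, with closure in $\mathcal Q$, that is incident with some point of $\mathcal P$. Let $\Gamma_1=R\Gamma_0$ be the average over $\mathcal Q_1$. Then $\Gamma_1(p)u_p=0$ for every $p$.

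Consider the balls with closure in $\mathcal P$ all of whose points are incident with $\mathcal Q_1$. Among them choose $\mathcal P_1$ to minimize the essential supremum $r$ of $\operatorname{rank}\Gamma_1$. The set
$$\mathcal D=\{p\in\mathcal P_1:\operatorname{rank}\Gamma_1(p)=r\}$$
then has positive measure in every ball inside $\mathcal P_1$. Put $\Gamma_2=\Phi_r(\Gamma_1)$. By (3), almost everywhere on $\mathcal P_1$ this is a nonnegative multiple of $\Pi_{\ker\Gamma_1}$, and the multiple is positive on $\mathcal D$.

By (2), $\Gamma_1\in H^1_{\rm loc}$. After a change on a null set, $\Gamma_2$ is therefore bounded and, for almost every $a$, continuous in $s$. By dominated convergence, its average $\Gamma_3=R^*\Gamma_2$ over $\mathcal P_1$ is continuous. It is also positive semidefinite.

Give $\mathcal Z$ the measure $ds\,da\,dz=dt\,da\,dz$. A vector in the kernel of an integral of positive semidefinite matrices lies in the kernel of almost every integrand. So for almost all incident $(p,q)\in\mathcal P_1\times\mathcal Q_1$,
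$$\Gamma_2(p)\Gamma_0(q)=0\quad\text{and}\quad\ker\Gamma_3(q)\subseteq\ker\Gamma_2(p).\tag{5}$$
Integrating the first relation gives $\Gamma_3(q)v_q=0$ for almost every $q\in\mathcal Q_1$.

Choose a ball $\mathcal Q_2\subseteq\mathcal Q_1$ of points incident with $\mathcal P_1$ on which $\Gamma_3$ has constant rank, and put $L=\ker\Gamma_3$ there. For almost every $p\in\mathcal D$, the vector $u_p$ lies in the range of $\Gamma_2(p)$. By (5) and the continuity of $L$, for almost every $p\in\mathcal D$ we then have $u_p\perp L(q)$ for all $q\in\mathcal Q_2$ incident with $p$.

Finally, choose a ball $\mathcal P_2\subseteq\mathcal P_1$ of points incident with $\mathcal Q_2$ on which the average $R\Pi_L$ over $\mathcal Q_2$ has constant rank. Put $M=\ker R\Pi_L$. Then $(M,L)$ is a pair on $\mathcal P_2\times\mathcal Q_2$.

*Step 2: A maximal pair is highly differentiable.* Among all pairs on all smaller boxes, choose one that maximizes $\dim M+\dim L$, and work inside its box. Suppose that the average $R\Pi_L$ over a ball $\mathcal Q'$ has constant rank on a ball $\mathcal P'$ of points incident with $\mathcal Q'$. Its kernel contains $M$ and forms a pair with $L$. By maximality,
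$$M(p)=\ker R\Pi_L(p)=\Big(\sum_{q\in\mathcal Q'\text{ incident with }p}L(q)\Big)^{\!\perp}\qquad(p\in\mathcal P').\tag{6}$$
If $\Pi_L\in H^j_{\rm loc}$, then (2), (3), and Fact 2 give $\Pi_M\in H^{j+1}_{\rm loc}$ on $\mathcal P'$. The same holds with $M$ and $L$ exchanged. Starting with $j=0$ and shrinking the box finitely often, we make both projections $C^{2d+1}$.

*Step 3: It is analytic somewhere.* For incident $p$ and $q$, let $W_i(p,q)$ be the span of the columns of the matrices
$$\partial_z^\gamma\big[\Pi_L(f(a,z)-s,z)\big],\qquad|\gamma|\le i.$$
Then $W_i\subseteq M(p)^\perp$. Shrink the box so that $W_0,\dots,W_d$ have constant dimensions on $\mathcal Z$. By (4), $W_0\ne0$, so $W_i=W_{i+1}$ for some $i<d$. For fixed $p$, this family of subspaces is closed under differentiation in $z$. It is therefore locally constant in $z$ and equal to $W_d$. So on a small enough box, $W_d(p,q)$ contains $L(q')$ for every $q'$ incident with $p$. By (6) and the constancy of the dimensions, $W_d(p,q)=M(p)^\perp$.

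Let $\mathrm J^k$ denote the list of derivatives of order at most $k$. Let $U$ be the matrix of the columns that span $W_d$, and apply (3) to $UU^\top$. Repeat the argument with the two sides exchanged. On a smaller box, all incident $p$ and $q$ then satisfy
$$\Pi_M(p)=\Psi(a,z,\mathrm J^d\Pi_L(q)),\qquad\Pi_L(q)=\Psi'(a,z,\mathrm J^d\Pi_M(p)),\tag{7}$$
where $\Psi$ and $\Psi'$ are analytic.

Fix an incident $(p^0,q^0)$ in this box, with $q^0=(t^0,z^0)$. The points $p(a)=(f(a,z^0)-t^0,a)$ are all incident with $q^0$. Differentiate the first identity in (7) up to $d$ times in $(s,a)$, keeping $z=z^0$. At $p(a)$, the result involves only $a$ and the constant $\mathrm J^{2d}\Pi_L(q^0)$. Hence $\mathrm J^d\Pi_M(p(a))$ is analytic in $a$.

The second identity now shows that $\Pi_L(q(a,z))$ is analytic in $(a,z)$, where
$$q(a,z)=(t^0+f(a,z)-f(a,z^0),\,z).$$
This map is a submersion wherever $\nabla_af(a,z)\ne\nabla_af(a,z^0)$. Since the mixed Hessian is nonzero, such points exist arbitrarily near $(a^0,z^0)$. For such a point, $\Pi_L$ is analytic near $q(a,z)$. By (7), $\Pi_M$ is analytic near the incident point $p(a)$. ∎

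### 4.3 Equations at Every Point

Lemma 2 gives no control over the point it produces. We shall need an equation at a point where $P=Q$. Given $z^0$ and $\omega=(t,a)$, put
$$g_\omega(z)=t+f(a,z)-f(a,z^0).\tag{8}$$

**Lemma 3.** *Let $G$ be an equation of rank at most $d$ at a point $(s^0,a^0;t^0,z^0)$, and let $V$ be the span of its rows. Let $T$ be a sufficiently small open interval around $t^0$.*

*(a) For every $\omega\in T\times A$, some nonzero $\varphi\in V$ satisfies $\varphi(g_\omega(z),z)=0$ for all $z$ near $z^0$.*

*(b) Every point of $\mathcal Z$ has an equation of rank at most $d$.*

*Proof.* The Taylor coefficients of $\varphi(g_\omega(z),z)$ at $z^0$ are linear functionals of $\varphi\in V$ that depend analytically on $\omega\in T\times A$. For $\omega$ near $(t^0,a^0)$, they all annihilate the row $G(f(a,z^0)-t,a;\cdot)$. This row is nonzero for a dense set of such $\omega$. Fact 4 gives (a), together with an analytic family $\varphi_\omega\in V$ of solutions that is not identically zero.

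Let $a^1\in A$. The function
$$G^*(s,a;q)=\varphi_{(f(a,z^0)-s,\,a)}(q)$$
is an equation of rank at most $d$ at $(f(a^1,z^0)-t^0,a^1;t^0,z^0)$. So we may move $a$ anywhere in $A$. By symmetry, we may then move $z$ anywhere in $Y$. The translations $(s,t)\mapsto(s+c,t-c)$ reach the remaining points of $\mathcal Z$. ∎

## 5 Lower Bounds for Networks with Non-Exponential Nodes

We can now prove the main result.

**Theorem 2.** *If an analytic Bayesian network $\mathcal N$ has a chain of length $\kappa\ge4$, then*
$$\operatorname{Edim}(\mathcal N)>2^{\kappa-2}.$$

By Example 2, the bound cannot be improved by more than a factor of 4. The proof rests on two lemmas. The first restricts the repeated linear factors of a polynomial whose coefficients come from a fixed finite-dimensional space.

**Lemma 4.** *Let $V$ be a finite-dimensional space of analytic functions on a ball. There is a finite-dimensional space $V^+$ of quotients of analytic functions with the following property. Let $h$ be analytic, let $e\ge1$, and let $G(w,t,\alpha)$ be a polynomial with coefficients in $V$. Suppose that $(w-\alpha h)^e$ divides $G$ and that $w^{2e}$ does not divide $G(w,t,0)$. Then $ch\in V^+$ for every coefficient $c$ of $G(w,t,0)$.*

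*Proof.* We may assume that $1\in V$. Let $K$ be the field generated by $V$.

We first show that $h\in K$. For $i<e$, consider the coefficients of $(\partial_w^iG)(\alpha\xi,t,\alpha)$ with respect to $t$ and $\alpha$. They are polynomials in $\xi$ over $K$, not all zero, and they vanish at $\xi=h$. Thus $h$ is algebraic over $K$, and each conjugate $h'$ is also a common root. So $(w-\alpha h')^e$ divides $G$. If $h'\ne h$, then $G$ is divisible by $(w-\alpha h)^e(w-\alpha h')^e$, and $G(w,t,0)$ is divisible by $w^{2e}$. This is excluded, so $h\in K$.

Write $G=(w-\alpha h)H$ with $H\in K[w,t,\alpha]$. Let $\lambda$ be a new indeterminate, and put $B=\mathbb R[\lambda V]$. The field of fractions of $B$ is $K(\lambda)$.

Let $\operatorname{val}$ be a valuation of this field that is nonnegative on $B$. Extend it to polynomials in $w,t,\alpha$ by taking the minimum over the coefficients. Gauss's lemma gives
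$$\min\{0,\operatorname{val}h\}+\operatorname{val}(\lambda H)=\operatorname{val}(\lambda G)\ge0.$$
Hence $\operatorname{val}(\lambda ch)\ge0$ for each coefficient $c$ of $H$. By Fact 3, $\lambda ch\in\bar B$. This applies to all coefficients of $G(w,t,0)=wH(w,t,0)$.

Choose a nonzero $\beta\in B$ with $\beta\bar B\subseteq B$, and let $\beta_j\lambda^j$ be one of its nonzero terms. Comparing powers of $\lambda$ shows that $\beta_jch$ lies in $V^{j+1}$, the span of the products of $j+1$ elements of $V$. The space $V^+=\beta_j^{-1}V^{j+1}$ depends only on $V$ and has the required property. ∎

For the second lemma, let $h_k(\theta_k,z_1,\dots,z_k)$, for $1\le k\le m$, be analytic functions on products of connected open sets. Assume that
$$h_k\text{ has infinite rank in }(\theta_k;z_k)\text{ for almost every }(z_1,\dots,z_{k-1}).\tag{9}$$
Put
$$w_k=s+t-\sum_{j=1}^k\alpha_jh_j.$$
A function is *$k$-admissible* if it is a nonzero polynomial in $s,t,\alpha_1,\dots,\alpha_k$ whose coefficients are analytic on some product of balls in $\theta_1,\dots,\theta_k,z_1,\dots,z_k$. Its rows are indexed by $(s,\alpha,\theta)$ and are functions of $(t,z)$. Let $\rho(k,e)$ be the least rank of a $k$-admissible function divisible by $w_k^e$. This value may be infinite.

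**Lemma 5 (Doubling).** *Under (9), for $1\le k\le m$ and $e\ge1$,*
$$\rho(k,e)\ge\min\{2\rho(k-1,e),\ \rho(k-1,2e)\}.$$
*Consequently, $\rho(k,e)>2^ke$.*

*Proof.* Let $G$ be $k$-admissible, of finite rank, and divisible by $w_k^e$. Write $\alpha,\theta,z,h$ for $\alpha_k,\theta_k,z_k,h_k$. Put $w=w_{k-1}$ and $y=(z_1,\dots,z_{k-1})$, and let $b$ collect the $\alpha_j$ and $\theta_j$ with $j<k$. Then $w_k=w-\alpha h$.

Dividing by a power of $\alpha$ preserves the rank and the divisibility. So we may assume that
$$G'(s,b,\theta;t,y,z)=G|_{\alpha=0}$$
is nonzero. It is divisible by $w^e$, and its rank is at most that of $G$.

If $w^{2e}$ divides $G'$, fix $\theta$ and $z$ so that $G'$ stays nonzero. This gives $\operatorname{rank}G\ge\rho(k-1,2e)$. Assume from now on that $w^{2e}$ does not divide $G'$.

Let $N(\theta,y)$ be the span of the functions $z\mapsto G'(s,b,\theta;t,y,z)$ over all $s,b,t$, and let $N(y)=\sum_\theta N(\theta,y)$. Both spaces lie in $V(y)$, the span of all functions of $z$ obtained from $G$ at this $y$. The dimension of $V(y)$ is bounded, because $G$ has finite rank and is a polynomial in $t$. Put
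$$r=\max_{\theta,y}\dim N(\theta,y),\qquad r'=\max_y\dim N(y).$$
Then $1\le r\le r'$. Each maximum is attained on an open set of full measure, since it is witnessed by an analytic minor.

*We claim that $r<r'$.* Suppose that $r=r'$. Regard $G'$ as a polynomial in $w$ and $t$. For some $i<2e$ and some $j$, the coefficient of $w^it^j$ is a nonzero analytic function of $(b,\theta,y,z)$. We may therefore fix $y$ so that $h(\cdot,y,\cdot)$ has infinite rank and so that all $\theta$ in a nonempty open set have two properties:

- $N(\theta,y)=N(y)\ne0$;
- for a dense set of $b$, the polynomial $G'$ at $(b,\theta,y)$ is not divisible by $w^{2e}$.

At such $(b,\theta,y)$, the variable $w$ differs from $s+t$ by a constant. So $G$ is a polynomial in $w,t,\alpha$ with coefficients in $V(y)$, and Lemma 4 applies. As $b$ ranges over the dense set, the coefficients of $G'$ span $N(\theta,y)$. Hence
$$N(y)\cdot h(\theta,y,\cdot)\subseteq V(y)^+.$$
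Fix a nonzero $c\in N(y)$. For an open set of $\theta$, the functions $h(\theta,y,\cdot)$ lie in the finite-dimensional space $c^{-1}V(y)^+$. This contradicts the choice of $y$ and proves the claim.

*We now split the row space of $G'$.* Choose $(\theta^0,y^0)$ at which both maxima are attained. Choose points $z^1,\dots,z^r$ such that evaluation at them maps $N(\theta^0,y^0)$ bijectively onto $\mathbb R^r$. Since $r'>r$, some nonzero element of $N(y^0)$ vanishes at all these points. Choose $z^{r+1}$ where it does not vanish. Evaluation at $z^1,\dots,z^{r+1}$ then maps $N(y^0)$ onto $\mathbb R^{r+1}$.

Choose triples $(s^i,b^i,t^i)$, for $1\le i\le r$, that give a basis of $N(\theta^0,y^0)$. Let $\tau_1(y),\dots,\tau_{r+1}(y)$ be the signed maximal minors of the $r\times(r+1)$ matrix
$$\big(G'(s^i,b^i,\theta^0;t^i,y,z^j)\big)_{i,j}.$$
They are analytic, and they do not all vanish at $y^0$. Define a linear map on the row space of $G'$ by
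$$(\Lambda\varphi)(t,y)=\sum_{j=1}^{r+1}\tau_j(y)\,\varphi(t,y,z^j).$$
The map $\Lambda$ annihilates every row with $\theta=\theta^0$. Indeed, the sum is then a determinant of size $r+1$, whereas $\dim N(\theta^0,y)\le r$. It does not annihilate all rows, because evaluation is onto at $y^0$. So for some $\theta^1$, the function
$$G''(s,b;t,y)=\sum_j\tau_j(y)\,G'(s,b,\theta^1;t,y,z^j)$$
is nonzero.

Both $G''$ and $G'(s,b,\theta^0;t,y,z^1)$ are $(k-1)$-admissible. Both are divisible by $w^e$, since $w$ involves neither $\theta$ nor $z$. Thus the image and the kernel of $\Lambda$ each have dimension at least $\rho(k-1,e)$. It follows that $\operatorname{rank}G\ge2\rho(k-1,e)$, which proves the recursion.

For $k=0$, let $G(s,t)$ be divisible by $s+t$ exactly $e'\ge e$ times. At a general point of the line $s+t=0$, the derivative $\partial_s^i\partial_t^jG$ is zero for $i+j<e'$ and nonzero for $i+j=e'$. The matrix of these derivatives, for $0\le i,j\le e'$, is therefore nonsingular. Hence $\rho(0,e)>e$, and induction gives $\rho(k,e)>2^ke$. ∎

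*Proof of Theorem 2.* Suppose that $d=\operatorname{Edim}(\mathcal N)$ is finite. Write the chain as $i_0,\dots,i_{m+1}$, where $m=\kappa-2$. By the remark after Definition 2 and Fubini's theorem, we can fix $z_0$ so that Lemma 1 applies and each node $i_k$, for $1\le k\le m$, has a score $h_k$ that satisfies (9).

By Lemmas 2 and 3, the function (1) has an equation $G$ of rank at most $d$ at a point where $s=t=0$ and $\theta'=\theta$. Use the coordinates $\theta$ and $\delta=\theta'-\theta$. Expand $G$ in powers of $(s,t,\delta)$, and let $G_0$ be its lowest nonzero homogeneous part, of degree $j$. Then
$$G_0(s,\delta,\theta;t,z)=\lim_{\varepsilon\to0}\varepsilon^{-j}G(\varepsilon s,\varepsilon\delta,\theta;\varepsilon t,z)$$
locally uniformly. Hence $G_0$ has rank at most $d$. Passing to the limit along $\mathcal Z$ shows that $G_0$ vanishes wherever
$$s+t-\sum_{k=1}^m\delta_k^\top\nabla_{\theta_k}\ell_{i_k}\tag{10}$$
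vanishes. Since (10) is monic and linear in $s$, it divides $G_0$.

Let $\alpha_k$ be the coordinate of $\delta_k$ that multiplies $h_k$. For each other coordinate of $\delta$ in turn, divide by its highest power that divides the polynomial, and then set it to zero. The result is $m$-admissible, is divisible by $w_m$, and has rank at most $d$. Lemma 5 gives $d\ge\rho(m,1)>2^m$. ∎

Expression (10) is a linear rule in the Fisher scores, which are the features of Jaakkola and Haussler (1999). Few features suffice for any one value of $\theta$. The exponential cost comes from serving all values of $\theta$ with a single space.

**Corollary 1.** *Let $\mathcal N$ be an analytic Bayesian network with $\operatorname{Edim}(\mathcal N)=d<\infty$.*

*(a) All but at most $3+\log_2d$ nodes are exponential given their parents.*

*(b) There is a set $J$ of at most $3+\log_2d$ nodes such that every node is exponential given $\bigcup_{j\in J}\bar P_j$.*

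*Proof.* By Theorem 2, no chain is longer than $3+\log_2d$. The exceptional nodes in (a) form a chain. For (b), take the nodes of a chain that cannot be extended. ∎

## 6 Lower Bounds for Networks of Exponential Families

We turn to networks of finite natural dimension and compare $\operatorname{Edim}(\mathcal N)$ with the bound of Theorem 1.

**Theorem 3.** *Let $\mathcal N$ be an analytic Bayesian network with $1\le\dim E_i\le D$ for all $i$. Let $\Delta$ be the number of children of node 1, and let $\nu=\nu(\mathcal N)$. Then*
$$\nu-D\big(3\sqrt\nu+\Delta+3\big)\le\operatorname{Edim}(\mathcal N)\le\nu.$$

Nonconstant nodes contribute linearly independent functions, so $\nu\ge n$. For bounded $D$ and $\Delta$, the theorem therefore gives $\operatorname{Edim}(\mathcal N)=(1-O(n^{-1/2}))\,\nu$. The proof uses an elementary sumset count.

**Lemma 6.** *Let $h_1,\dots,h_k$ be analytic on a ball, with differentials that are linearly independent somewhere. Let $C$ be a space of analytic functions on that ball, of dimension $r\le k$. Then*
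$$\dim(C+h_1C+\dots+h_kC)\ge r(k+3)/2.$$

*Proof.* After subtracting constants, we may use the $h_i$ as the first $k$ local coordinates at a suitable point. Fix a monomial order. The lowest monomials in the Taylor series of the nonzero elements of $C$ have $r$ distinct exponents $\gamma$. For the larger space, the lowest exponents include the sets $\gamma+\{0,\mathbf e_1,\dots,\mathbf e_k\}$, where the $\mathbf e_i$ are unit vectors. Any two of these sets share at most one point. Their union thus has at least $r(k+1)-\binom r2\ge r(k+3)/2$ elements. ∎

*Proof of Theorem 3.* Let $d=\operatorname{Edim}(\mathcal N)\le\nu$ and $k=\lceil\sqrt{2d}\,\rceil\ge2$. If $n<k+2$, then $\nu\le D(k+1)$ and the lower bound is trivial.

Otherwise, apply Lemma 1 to the sequence $1,\dots,n$. This fixes $x_1$. The function $f$ is the sum of the log-likelihood ratios of the nodes in $I=\{2,\dots,n-1\}$, and $z=x_I$. Lemmas 2 and 3(a) provide a space $V$ with $\dim V\le d$, a point $z^0$, and an interval $T$.

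For $\omega\in T\times A$, let $g_\omega$ be as in (8). Define
$$V_j(\omega)=\{\varphi\in V:(\partial_t^i\varphi)(g_\omega(z),z)=0\text{ near }z^0\text{ for all }i<j\}.$$
Let $C_j(\omega)$ be the space of the germs $z\mapsto(\partial_t^j\varphi)(g_\omega(z),z)$ with $\varphi\in V_j(\omega)$. Then $C_j\cong V_j/V_{j+1}$, and $\bigcap_jV_j=0$ by analyticity. Hence
$$\sum_{j\ge0}\dim C_j\le d,\qquad\sum_{j\ge1}\dim C_j=\dim V_1\ge1.\tag{11}$$
The last inequality is Lemma 3(a).

For $J\subseteq I$, let $\Omega_J$ be the connected manifold of those $\omega$ with $\theta_i'=\theta_i$ for all $i\notin J$. Let $\mu(J)$ be the minimum of $\dim V_1$ on $\Omega_J$. It does not increase as $J$ grows. Call $\omega\in\Omega_J$ *general* if every $\dim V_j$ attains its minimum over $\Omega_J$ at $\omega$. By Fact 4 and Baire's theorem, the general points are dense.

*Step 1: Varying the parameters.* Let $j\ge1$, and suppose that $\dim V_j$ attains its minimum over $\Omega_J$ at $\omega$. Let $\omega_\varepsilon$ be an analytic curve in $\Omega_J$ through $\omega$. By Fact 4, each $\varphi\in V_j(\omega)$ extends to an analytic family $\varphi_\varepsilon\in V_j(\omega_\varepsilon)$. Differentiate at $\varepsilon=0$. On the graph of $g_\omega$ we obtain
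$$\partial_t^i\dot\varphi+\dot g\,\partial_t^{i+1}\varphi=0\qquad(i<j).$$
Thus $\dot\varphi\in V_{j-1}(\omega)$, and
$$\dot g\,C_j(\omega)\subseteq C_{j-1}(\omega).\tag{12}$$
The possible $\dot g$ include the constant 1 and, for each $i\in J$, the scores of node $i$ at $\theta_i'$.

*Step 2: A small set makes $\mu$ small.* Take any $J_0\subseteq I$ with $k$ elements. Choose a general $\omega\in\Omega_{J_0}$ at which each $i\in J_0$ has a score that depends on $x_i$. By triangularity, the differentials of these $k$ scores are linearly independent on a dense set.

If $\dim C_j\ge k$ for some $j\ge1$, then (12) and Lemma 6 give $\dim C_{j-1}>k^2/2\ge d$, which is impossible. So Lemma 6 applies to every $C_j$ with $j\ge1$ and gives $\dim C_{j-1}\ge(k/2)\dim C_j$. Summing over $j$ and using (11), we get $\mu(J_0)\le2d/k\le k$.

*Step 3: The other nodes contribute all their statistics.* Starting from $J_0$, add one node at a time as long as this lowers $\mu$. Since $\mu\ge1$, the process stops at a set $J$ with $|J|\le2k-1$ and
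$$\mu(J\cup\{i\})=\mu(J)\qquad\text{for all }i\in I\setminus J.$$
Fix a general $\omega\in\Omega_J$. By (11), and by (12) with $\dot g=1$, there is a nonzero $c\in C_1(\omega)$.

Let $i\in I\setminus J$ and $\theta\in\Theta_i$. Changing the common value of $\theta_i$ and $\theta_i'$ to $\theta$ does not change $g_\omega$, so it changes none of the spaces $V_j$ or $C_j$. At the resulting point, $\dim V_1$ attains its minimum over $\Omega_{J\cup\{i\}}$. By (12) with $j=1$, the product of $c$ with any score of node $i$ at $\theta$ lies in $C_0(\omega)$. The factor $c$ depends on neither $i$ nor $\theta$.

Let $I'$ consist of the nodes of $I\setminus J$ that are not children of node 1. Fixing $x_1$ does not affect their scores, so
$$c\sum_{i\in I'}E_i\subseteq C_0(\omega).$$
Hence $\dim\sum_{i\in I'}E_i\le d$. At most $2k+1+\Delta\le3\sqrt\nu+\Delta+3$ nodes lie outside $I'$, and each adds at most $D$ to $\nu$. ∎

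Combining the two lower bounds gives the dichotomy for the naïve Bayes classifier.

**Corollary 2.** *Let $\mathcal N_n$ be the analytic Bayesian network with $n$ nodes, no edges, and the same nonconstant family of densities at each node.*

*(a) If the family is exponential of order $D$, then $Dn-O(\sqrt n)\le\operatorname{Edim}(\mathcal N_n)\le Dn+1$, where the implied constant depends only on $D$.*

*(b) Otherwise, $\operatorname{Edim}(\mathcal N_n)>2^{n-2}$ for all $n\ge4$.*

*Proof.* In case (a), $\dim E_i\le D+1$ and $\nu(\mathcal N_n)\in\{Dn,Dn+1\}$, so Theorem 3 applies with $\Delta=0$. In case (b), the $n$ nodes form a chain, and Theorem 2 applies. ∎

Neither case follows from the VC dimension. A class defined by one polynomial inequality of degree $\delta$ in $k$ parameters has VC dimension $O(k\log(\delta+1))$ (Goldberg and Jerrum, 1995). For Example 2 this gives $O(n\log n)$, while the Euclidean dimension is $\Theta(2^n)$. For the location family proportional to $\exp(-(x-\theta)^{2r})$ it gives $O(n\log(r+1))$, while the Euclidean dimension is $(2r-1+o(1))n$.

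## 7 Conclusions and Open Problems

For analytic Bayesian networks, a feature space of polynomial dimension exists only if all but logarithmically many nodes are exponential families given their parents. For the naïve Bayes classifier over a fixed nonconstant analytic family, the dimension grows either linearly or at least exponentially. In the linear case the slope is the order of the family.

Several questions remain. Our proofs use exact representation on a continuum of instances, and they give no bound for a prescribed finite grid or for classifiers that may err with small probability. Quantitative versions of either kind would be valuable. We do not know whether the upper bound $\nu(\mathcal N_n)$ in Corollary 2(a) is attained for all large $n$. Densities that are only piecewise analytic, and variables with countably many values, are not covered. Finally, the doubling argument uses a separate parameter for each node. The possible growth rates for networks with tied parameters remain to be determined.
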